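# Column Subset Selection Problem has no PTAS unless P = NP: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çivril proved that, under the Unique Games Conjecture, column subset selection and column–row subset selection in the Frobenius norm have no polynomial time approximation scheme. We give a short proof of this theorem that assumes only P ≠ NP. It is a direct reduction from Partition and uses no PCP theorem or earlier inapproximability result. An extension of the argument shows that selecting $k$ columns is NP-hard to approximate within $k^{1/2-\epsilon}$ for every fixed $0<\epsilon<1/2$, in both the Frobenius and the spectral norm. For column selection in the Frobenius norm, the exponent $1/2$ is optimal.

*Keywords:* Matrices, Subset selection, Hardness of approximation, Partition

## 1. Introduction

One way to summarize a matrix $A$ is to keep a sub-matrix $C$ of a few columns and replace every column by its orthogonal projection onto their span. The result is $CC^+A$, where $C^+$ is the pseudo-inverse of $C$. The loss is measured by the Frobenius norm of $A-CC^+A$. We study the problem of minimizing this loss, together with a variant in which rows are selected as well.

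**Problem:** Column Subset Selection Problem in Frobenius Norm (CSSP-F)
**Instance:** An $M\times N$ matrix $A$ and a positive integer $k\le N$.
**Output:** A choice $C$ of $k$ columns of $A$ that minimizes $\|A-CC^+A\|_F$.

**Problem:** Column–Row Subset Selection Problem in Frobenius Norm (CRSSP-F)
**Instance:** An $M\times N$ matrix $A$ and positive integers $c\le N$, $r\le M$.
**Output:** A choice $C$ of $c$ columns and $R$ of $r$ rows of $A$ that minimizes $\|A-CUR\|_F$. Here $U$ is the pseudo-inverse of the $r\times c$ sub-matrix common to $C$ and $R$.

Çivril [3, Theorem 1.1] showed that neither problem has a polynomial time approximation scheme (PTAS), assuming the Unique Games Conjecture (UGC) and, as usual, P ≠ NP. We prove this without the conjecture and with an explicit factor.

**Theorem 1.1.** *For every fixed $1\le\alpha<\sqrt2$, it is NP-hard to approximate* CSSP-F *or* CRSSP-F *within a factor of $\alpha$. In particular, neither problem has a PTAS unless* P = NP.

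As explained in [3], the obstacle to a simple reduction is that the objective involves the distance of every column to the selected span. These distances must be controlled for every possible selection. We avoid the obstacle by giving $A$ just $k+1$ rows. Any $k$ independent columns then span a hyperplane, and the sum of all squared distances is a single quadratic form in its unit normal. Our columns come in pairs that differ in one sign, so the cross terms cancel and the form can be written in one line. Both completeness and soundness are read off from that line.

The proof of Theorem 1.1 consists of Lemma 3.1 and Sections 4.1–4.3. Its only external ingredient from complexity theory is the NP-completeness of Partition. In Section 4.4, which is not needed for Theorem 1.1, the same method gives a much larger gap with small matrix entries.

**Theorem 1.2.** *For every fixed $0<\epsilon<1/2$, it is NP-hard to approximate* CSSP-F *within $k^{1/2-\epsilon}$, or* CRSSP-F *within $c^{1/2-\epsilon}$. This holds even for integer matrices whose entries are bounded in absolute value by a polynomial in the number of rows. It also holds with the spectral norm in place of the Frobenius norm.*

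## 2. Related work

The proof in [3] starts from regular Unique Label Cover and encodes the labels by Hadamard vectors. It estimates the projections by Gram–Schmidt computations, with separate cases according to how many columns are selected at a vertex. A recent preprint [11] announces a proof of UGC. Combined with [3], this would also exclude a PTAS unless P = NP, through the proof of UGC followed by that analysis. We use neither result. From [3] we take only the observation that CSSP-F is a special case of CRSSP-F.

Shitov [12] proved that the decision version of CSSP-F is NP-complete, by a reduction from 3-coloring. The ratio between the NO and YES bounds established there tends to 1, so those bounds do not exclude a PTAS. His construction is the closest to ours: it already encodes a discrete choice by a group of nearly parallel columns, and it uses columns of different scales. Earlier, Mahalanabis and Štefankovič [9] proved exact NP-hardness of a Gaussian variable selection problem whose objective is that of CSSP-F, squared and expressed through a Gram matrix. Ipsen and Saibaba [7] study the complexity of many selection criteria. Their table lists the absence of a PTAS for CSSP-F as conditional on UGC and records no hardness result for the spectral norm residual.

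Several neighboring problems are known to be hard to approximate. These include A-optimal design [10], and both design and column selection under partition constraints [1,2]. Wallisch, Benigni, Hartmann and Kellerhals [13] prove $n^{1-\epsilon}$ hardness for choosing a spanning tree that minimizes the quadratic energy of a flow. That problem also asks for a basis of small quadratic cost, and its hardness suggested looking for a direct gap reduction here.

On the algorithmic side, let $A_k$ be a best rank-$k$ approximation of $A$, where $k\le\operatorname{rank}A$. Deshpande and Rademacher [4, Theorem 8] find $k$ columns with
$$\|A-CC^+A\|_F\le\sqrt{k+1}\,\|A-A_k\|_F,$$
deterministically and with polynomially many arithmetic operations. Since $\|A-A_k\|_F$ is a lower bound on the optimum, this matches the exponent in Theorem 1.2 for CSSP-F. Deshpande, Rademacher, Vempala and Wang [5] showed that the factor $\sqrt{k+1}$ is necessary when the comparison is with $A_k$. The heavy columns in Section 4.4 are modeled on their simplex example.

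## 3. Preliminaries and notation

Input matrices have rational entries written in binary. Approximation factors refer to the norm of the residual, not to its square. We write $\|w\|$ for the Euclidean norm of a vector, $\|\cdot\|_2$ for the spectral norm of a matrix, and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. The column vector obtained by appending a coordinate $t$ to a vector $x$ is written $(x,t)$.

Note that $\|A^Tw\|^2$ is the sum of the squared inner products of $w$ with the columns of $A$. We use the following standard fact.

**Lemma 3.1.** *Let $A$ have $k+1$ rows, let $C$ consist of $k$ of its columns, and let $w\ne0$ be orthogonal to the columns of $C$. Then*
$$\|A-CC^+A\|_F\ \ge\ \|A-CC^+A\|_2\ \ge\ \frac{\|A^Tw\|}{\|w\|},$$
*with equality throughout if $C$ has rank $k$.*

**Proof.** The first inequality holds for every matrix. The second follows from $w^T(A-CC^+A)=w^TA$. If $C$ has rank $k$, then $I-CC^+=ww^T/\|w\|^2$. The residual is then $w(A^Tw)^T/\|w\|^2$, whose Frobenius norm is $\|A^Tw\|/\|w\|$. □

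## 4. Hardness of Subset Selection Problems

### 4.1. The Partition problem

**Definition 4.1.** An instance of Partition is a vector $a$ of $n$ positive integers written in binary. It is a YES instance if $a\cdot s=0$ for some $s\in\{-1,1\}^n$, and a NO instance otherwise.

Deciding which case holds is NP-complete [8].

### 4.2. The reduction

#### 4.2.1. The reduction for CSSP-F

Given $a$, put $\delta=1/(2n)$ and $k=n$. Let $A$ be the $(n+1)\times(2n+2)$ matrix with columns
$$(e_1,\pm\delta),\quad\dots,\quad(e_n,\pm\delta),\qquad n\,(a,\pm\delta).$$
It can be constructed in polynomial time. Selecting one column from each of the first $n$ pairs encodes a sign vector $s$, and the last pair tests whether $a\cdot s=0$.

Apply the identity $(y+z)^2+(y-z)^2=2y^2+2z^2$ to each pair. For every $w=(x,t)\in\mathbb R^{n+1}$, this gives
$$\|A^Tw\|^2=2\|x\|^2+2n\delta^2t^2+2n^2\big((a\cdot x)^2+\delta^2t^2\big).\tag{1}$$

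#### 4.2.2. The reduction for CRSSP-F

Use the same matrix with $c=k$ and $r=k+1$. All rows must be selected, so $R=A$ and $U=C^+$. Thus $CUR=CC^+A$, and the two problems coincide on this instance.

### 4.3. Analysis of the reduction for CSSP-F

#### 4.3.1. Completeness

Suppose that $a\cdot s=0$ with $s\in\{-1,1\}^n$. Let $C$ consist of the columns $(e_i,-s_i\delta)$ for $1\le i\le n$. They are linearly independent and orthogonal to $w=(\delta s,1)$, and $\|w\|\ge1$. By Lemma 3.1 and (1),
$$\|A-CC^+A\|_F^2\ \le\ \|A^Tw\|^2\ =\ 4n\delta^2+2n^2\delta^2\ =\ \frac1n+\frac12.\tag{2}$$

#### 4.3.2. Soundness

Suppose that $a$ is a NO instance, and let $C$ be any $n$ columns of $A$. They lie in $\mathbb R^{n+1}$, so some unit vector $w=(x,t)$ is orthogonal to all of them. We claim that
$$|a\cdot x|\ge\delta|t|.$$

- If $C$ contains one of the columns $n(a,\pm\delta)$, then $|a\cdot x|=\delta|t|$.
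- If $C$ contains both $(e_i,\delta)$ and $(e_i,-\delta)$ for some $i$, then $t=0$.
- Otherwise $C$ contains exactly one column from each of the first $n$ pairs. Hence $x=\delta ts$ for some $s\in\{-1,1\}^n$, and the claim holds because $a\cdot s$ is a nonzero integer.

By Lemma 3.1, (1) and the claim,
$$\|A-CC^+A\|_F^2\ \ge\ 2\|x\|^2+4n^2\delta^2t^2\ =\ 2\|x\|^2+t^2\ \ge\ 1.\tag{3}$$

**Proof of Theorem 1.1.** Since $\alpha<\sqrt2$, we have $\alpha^2(1/2+1/n)<1$ for all $n$ above a constant. Instances with smaller $n$ can be solved by enumeration. For the others, (2) and (3) show that an $\alpha$-approximate solution has squared residual below 1 exactly when $a$ is a YES instance. The squared residual is a rational number computable in polynomial time, so an $\alpha$-approximation algorithm for CSSP-F decides Partition. By Section 4.2.2, so does one for CRSSP-F. □

### 4.4. A larger gap with small entries

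We now prove Theorem 1.2. To enlarge the gap, we replace the last pair of columns by $q+1$ columns that test $q$ copies of the instance. To keep the entries small, we reduce from Hamiltonian Path. This problem asks whether a graph has a path through all of its vertices, and it is NP-complete [6, problem GT39].

#### 4.4.1. The reduction

Let $H$ be a simple graph on $\{1,\dots,n\}$ with $n\ge2$. Form $G$ by adding a vertex $0$ adjacent to all other vertices. Then $H$ has a Hamiltonian path if and only if $G$ has one starting at $0$. For a positive integer $q$ to be chosen later, put
$$k=qn,\qquad B=\frac{n(n+1)}2,\qquad \delta=\frac1{(q+1)(n+1)^2}.$$

Denote the standard basis vectors of $\mathbb R^{k+1}$ by $e_v^j$, for $1\le v\le n$ and $1\le j\le q$, and by $f$ for the last coordinate. The corresponding coordinates of $w=(x,t)$ are $x_v^j$ and $t$. We set $e_0^j=0$ and $x_0^j=0$. The matrix $A$ has two kinds of columns.

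- For each copy $j$ and each edge $\{u,v\}$ of $G$ with $u>v$, there are two *light* columns $e_u^j-e_v^j\pm\delta f$.
- There are $q+1$ *heavy* columns,
$$h_j=\Big(B+\frac1{q+1}\Big)f-\frac1\delta\sum_{v=1}^ne_v^j\quad(1\le j\le q),\qquad h_0=f-\sum_{j=1}^qh_j.$$

#### 4.4.2. Completeness

Let $0,v_1,\dots,v_n$ be a Hamiltonian path of $G$. Define $w=(x,1)$ by $x_{v_i}^j=i\delta$ for all $i,j$. For each copy and each edge of the path, select the light column that is orthogonal to $w$. These $k$ columns are linearly independent, since their first $k$ coordinates form a basis of $\mathbb R^k$.

Because $1+\dots+n=B$, we have $h_j\cdot w=1/(q+1)$ for $1\le j\le q$, and hence also for $j=0$. There are at most $qn(n+1)$ light columns. Each has inner product at most $(n+1)\delta$ with $w$ in absolute value. Since $\|w\|\ge1$, Lemma 3.1 gives, in either norm,
$$\|A-CC^+A\|^2\ \le\ \frac1{q+1}+qn(n+1)^3\delta^2\ <\ \frac2{q+1}.\tag{4}$$

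#### 4.4.3. Soundness

Suppose that $H$ has no Hamiltonian path, and let $C$ be any $k$ columns of $A$. The columns $e_v^j\pm\delta f$, which come from the edges at $0$, span $\mathbb R^{k+1}$. So there is a set $C'$ of $k$ independent columns of $A$ whose span contains that of $C$. Let $w=(x,t)$ be a unit vector orthogonal to $C'$. We claim that
$$|h_j\cdot w|\ge|t|\quad\text{for some }0\le j\le q.$$
This is trivial if $t=0$. Changing the sign of $w$ if necessary, we may assume $t>0$.

**Case 1:** $C'$ contains at least $q$ heavy columns. The $q+1$ numbers $h_j\cdot w$ sum to $f\cdot w=t$. Since $q$ of them vanish, the remaining one equals $t$.

**Case 2:** $C'$ contains fewer than $q$ heavy columns. Then it contains more than $q(n-1)$ light columns, so we can choose $n$ of them from a single copy $j$. Since $t\neq0$, deleting the last coordinate is injective on $w^\perp$. The $n$ corresponding vectors $e_u^j-e_v^j$ are therefore independent. Thus their edges are distinct and contain no cycle, so they form a spanning tree of $G$.

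Root this tree at $0$ and list the other vertices in order of nondecreasing depth. The $i$th has depth at most $i$. The last has depth less than $n$, because no Hamiltonian path starts at $0$. So the depths sum to at most $B-1$.

On each tree edge, orthogonality gives $|x_u^j-x_v^j|=\delta t$. Hence $x_v^j$ is at most $\delta t$ times the depth of $v$, and
$$h_j\cdot w\ \ge\ Bt-\frac1\delta\sum_{v=1}^nx_v^j\ \ge\ Bt-(B-1)t\ =\ t.$$
This proves the claim.

The columns $e_v^j\pm\delta f$ contribute at least $2\|x\|^2$ to $\|A^Tw\|^2$. By the claim, the heavy columns contribute at least $t^2$. As $w$ is orthogonal to $C$, Lemma 3.1 gives, in either norm,
$$\|A-CC^+A\|^2\ \ge\ 2\|x\|^2+t^2\ \ge\ 1.\tag{5}$$

**Proof of Theorem 1.2.** Take $p=\lceil1/\epsilon\rceil$ and $q=n^p$. The reduction runs in polynomial time for fixed $\epsilon$, and
$$k^{1-2\epsilon}=n^{(p+1)(1-2\epsilon)}\le n^{p-1}\le q/2.$$
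By (4) and (5), in either norm, a $k^{1/2-\epsilon}$-approximate solution has residual below 1 exactly when $H$ has a Hamiltonian path. This comparison takes polynomial time. For the spectral norm, it amounts to testing whether $I-EE^T$ is positive definite, where $E=A-CC^+A$.

Scaling $A$ does not affect approximation factors. The entries of $A/\delta$ are integers of absolute value at most $\delta^{-2}\le64k^4$. Finally, the statement for CRSSP-F follows by taking $c=k$ and $r=k+1$, as in Section 4.2.2. □

## 5. Final remarks

Çivril [3] closes by asking about unconditional hardness, hardness in the spectral norm, and constant factor approximation algorithms. Theorem 1.2 establishes the first two and shows that no such algorithm exists unless P = NP.

The instances in [3] have unit columns, whereas our columns have very different lengths. This difference is inessential if square roots are allowed in the entries, as they are there. In the integer matrix of Theorem 1.2, replace each column $v$ by $\|v\|^2$ copies of $v/\|v\|$. The size remains polynomial. Neither $AA^T$ nor the family of subspaces spanned by at most $k$ columns changes, so the optimum is the same.

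For CSSP-F, we do not know whether a factor of $o(\sqrt k)$ relative to the best $k$ columns can be achieved in polynomial time. We also do not know whether the exponent in Theorem 1.2 is optimal for CRSSP-F or for the spectral norm.
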